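# The Power Envelope of the Measure Transformed Quasi Score Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how powerful the measure transformed Gaussian quasi score test (MT-GQST) can be when its weight function, the MT-function, is unrestricted. Under mild regularity conditions, we show that the supremum of the non-centrality parameter against any local alternative equals the value of a finite-dimensional classification problem, in which the sign of a quadratic predicts the sign of a shifted true score. This envelope always contains at least half of the Fisher information, and the constant one half is sharp in every dimension. It contains all of the information exactly when the true score has the sign of a quadratic. With $m$ parameters, a single transform can be limited to a fraction arbitrarily close to $1/(2m)$ in its worst direction, whereas $2m$ transforms always approach the omniscient score test. In a location mismatch problem with a weak BPSK source in Gaussian noise, radial MT-functions recover at most half of the information in the limit, while the envelope exceeds $95\%$.

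## 1. Introduction

Rao's score test [1] requires the likelihood function. Its Gaussian quasi-likelihood version [2] uses only the mean and covariance of the data, and can lose all of its local power when the information lies in higher-order moments. Todros [3] introduced the MT-GQST, which reweights the distribution by a non-negative MT-function $u$ before fitting the Gaussian model. The local power depends on $u$, which is selected in [3] from a parametric family. Further developments of the test appear in [4], [5].

It is natural to ask what remains of the gap to the omniscient score test once *every* MT-function is allowed. The closest result known to us is due to Todros and Hero [6, Proposition 3]. They show that the associated estimator attains the Cramér–Rao bound if and only if $u$ solves a certain functional equation. That result does not say when the equation is solvable, or how much is lost when it is not. The classical route to efficiency through a growing number of moment conditions [7] does not apply either, since the MT-GQST uses only the first two moments of one transformed measure.

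The difficulty is that $u$ enters twice. The score-function of the test is the product of $u$ and a quadratic polynomial, and this polynomial is itself determined by $u$ through the Gaussian fit. Thus one cannot choose a good quadratic first and then solve for the weight.

In this paper, we find the exact envelope of the local power over all MT-functions. The main step shows that, against a given alternative, the constraint imposed by the Gaussian fit costs nothing. The quadratics that classify a given set correctly form a convex cone, and we find a self-consistent weight by a fixed point argument on this cone. The only remaining loss comes from the non-negativity of $u$. We show that it never exceeds half of the Fisher information, and that it can be arbitrarily close to half.

Section 2 reviews the test. Section 3 derives the envelope and its consequences. Section 4 treats location mismatch detection, and Section 5 concludes. The longer proofs are in the Appendices.

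## 2. The MT-GQST: Review

### 2.1. The model

Let $X$ take values in $\mathcal X=\mathbb C^p$, with Lebesgue density $f_\theta$, $\theta\in\Theta\subseteq\mathbb R^m$. We test $H_0:\theta=\theta_0$, for an interior point $\theta_0$, from $N$ i.i.d. samples. As in [3], Gaussian distributions on $\mathbb C^p$ are circular. Everything in Sections 2 and 3 also holds for $\mathcal X=\mathbb R^p$ with real Gaussian distributions.

We write $P$, $f$, $\mathrm E$ and $\|\cdot\|_2$ for the distribution, density, expectation and $L^2$ norm at $\theta_0$. Any other measure is indicated after a semicolon. Let
$$
\mathcal Q\triangleq\{x\mapsto x^HAx+2\,\mathrm{Re}(b^Hx)+c:\ A=A^H,\ b\in\mathcal X,\ c\in\mathbb R\}.
$$
We call its elements *quadratics*. Its dimension is $D+1$, where $D=p^2+2p$ in the complex case and $D=p(p+3)/2$ in the real case. A non-zero quadratic vanishes only on a $P$-null set.

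The following conditions are assumed throughout.

- **(A-1)** The model is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and non-singular Fisher information $I\triangleq\mathrm E[\ell\ell^T]$.
- **(A-2)** On some open set $\mathcal O$ with $P(\mathcal O)=1$, the density $f$ is positive and both $f$ and $\ell$ are continuous.
- **(A-3)** $m\le D$.

### 2.2. The transform and the Gaussian fit

An *MT-function* is a measurable $u\ge0$ such that $\mathrm E[u]>0$ and $\mathrm E[u^2(1+\|X\|^4);P_\theta]$ is bounded near $\theta_0$. It defines the probability measures
$$
dQ^{(u)}_\theta\triangleq u\,dP_\theta\big/\mathrm E[u;P_\theta].
$$
Let $\Phi^{(u)}_\theta$ be the Gaussian distribution with the mean and covariance of $Q^{(u)}_\theta$. Let $\psi_u\in\mathcal Q^m$ be the $\theta$-gradient of its log-density at $\theta_0$. We omit the subscript $\theta_0$ from both measures. Multiplying $u$ by a positive constant does not change $\psi_u$.

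Every $r\in\mathcal Q$ has the same expectation under $\Phi^{(u)}_\theta$ and $Q^{(u)}_\theta$. Differentiating this identity, using Lemma 1 in Appendix E, gives the second of the relations
$$
\mathrm E[\psi_u;\Phi^{(u)}]=0,\qquad
\mathrm{cov}[\psi_u,r;\Phi^{(u)}]=\mathrm{cov}[\ell,r;Q^{(u)}]\quad\forall r\in\mathcal Q. \tag{1}
$$
Since $\Phi^{(u)}$ is non-degenerate, these relations determine $\psi_u$. They also give $\mathrm E[u\psi_u]=0$.

### 2.3. The test and its local power

Define
$$
G_u\triangleq\mathrm E[u^2\psi_u\psi_u^T],\qquad
F_u\triangleq\mathrm E[u\psi_u\ell^T]=\mathrm E[u]\,\mathrm{cov}[\psi_u;\Phi^{(u)}].
$$
When the transformed moments are twice differentiable, $F_u$ agrees with the Hessian expression in [3], by the information identity for the Gaussian family.

Each of these matrices is non-singular exactly when the entries of $\psi_u$ are linearly independent. We then call $u$ *admissible* and put $R_u\triangleq F_u^{-1}G_uF_u^{-1}$. The entries of $\psi_u$ lie in a $D$-dimensional space, so (A-3) is necessary for an admissible $u$ to exist. It is also sufficient, by Lemma 2 in Appendix E.

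With $y_n\triangleq u(X_n)\psi_u(X_n)$, the MT-GQST rejects for large values of
$$
T_u\triangleq\Big(\sum_n y_n\Big)^T\Big(\sum_n y_ny_n^T\Big)^{-1}\Big(\sum_n y_n\Big). \tag{2}
$$
Under $\theta=\theta_0+h/\sqrt N$, the statistic converges in distribution to $\chi^2_m(\lambda_u(h))$, where
$$
\lambda_u(h)\triangleq h^TR_u^{-1}h .
$$
This is Theorem 1 of [3]. Under (A-1) it follows from Le Cam's third lemma [8, Chapters 6 and 7]. The omniscient score test has non-centrality $h^TIh$.

Put $\ell_h\triangleq h^T\ell$. As for any unbiased estimating function [9], $\lambda_u(h)$ is the squared norm of the projection of $\ell_h$, in $L^2(P)$, onto the span of the entries of $u\psi_u$.

## 3. The power envelope

### 3.1. Attainable score-functions

Fix $h\neq0$. For $q\in\mathcal Q$ and $c\in\mathbb R$, define
$$
g_{q,c}\triangleq(\ell_h-c)\,\mathbb 1\{q\,(\ell_h-c)>0\},\qquad V_q(c)\triangleq\|g_{q,c}\|_2^2 .
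$$
Thus $g_{q,c}$ keeps the shifted score wherever $q$ predicts its sign correctly. Since
$$
V_q(c)=\mathrm E\big[(\ell_h-c)_+^2\mathbb 1\{q>0\}\big]+\mathrm E\big[(c-\ell_h)_+^2\mathbb 1\{q<0\}\big], \tag{3}
$$
the function $V_q$ is convex and differentiable, with
$$
V_q'(c)=-2\,\mathrm E[g_{q,c}]. \tag{4}
$$

The next proposition is the main technical result.

**Proposition 1 (Attainability).** *Let $g=g_{q_0,c}$ satisfy $\mathrm E[g]=0$ and $\|g\|_2>0$. For every $\varepsilon>0$ there is an admissible, continuous and compactly supported MT-function $u$ such that*
$$
\|u\,h^T\psi_u-g\|_2<\varepsilon .
$$
[Proved in Appendix A.]

The weight in the proof is essentially $|\ell_h-c|/(|q|+\delta)$, restricted to the set that $q_0$ classifies correctly. The quadratic $q$ is produced by the fixed point argument and generally differs from $q_0$.

### 3.2. The envelope

**Theorem 1 (Power envelope).** *For every $h\ne0$,*
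$$
\sup_{u\ \mathrm{admissible}}\lambda_u(h)\;=\;\Lambda(h)\;\triangleq\;\max_{q\in\mathcal Q}\ \inf_{c\in\mathbb R}\ \mathrm E\big[(\ell_h-c)^2\,\mathbb 1\{q\,(\ell_h-c)>0\}\big]. \tag{5}
$$
*The supremum is unchanged if $u$ is required to be continuous and compactly supported.* [Proved in Appendix B.]

At asymptotic size $\alpha$, the supremum of the local power is therefore the probability that a $\chi^2_m(\Lambda(h))$ variable exceeds the upper $\alpha$-quantile of $\chi^2_m$.

The upper bound in Appendix B applies to every zero-mean function $uq$ with $u\ge0$ and $q\in\mathcal Q$. Hence replacing the Gaussian fit by an optimally weighted fit of the transformed mean and covariance would not raise the envelope. Nor is the envelope lowered by the robustness conditions of [3], namely boundedness of $u(x)$ and $u(x)\|x\|^2$.

**Corollary 1 (Half and full information).** *For every $h\neq0$,*
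$$
\tfrac12\,h^TIh\le\Lambda(h)\le h^TIh .
$$
*The upper bound is attained if and only if $q\,\ell_h\ge0$ almost surely for some non-zero $q\in\mathcal Q$.*

*Proof.* Choose $t$ so that the hyperplane $\mathrm{Re}\,x_1=t$ bisects the finite measure $|\ell_h|\,dP$, and put $q=\mathrm{Re}\,x_1-t$. Then the functions
$$
g_{\pm q,0}=\tfrac12\big(\ell_h\pm|\ell_h|\,\mathrm{sgn}\,q\big) \tag{6}
$$
both have mean zero. By (4), $c=0$ minimizes both $V_q$ and $V_{-q}$. Since $V_q(0)+V_{-q}(0)=h^TIh$, the lower bound follows.

Taking $c=0$ in (5) gives the upper bound, and shows that equality forces $q\ell_h\ge0$ for a maximizing $q$, which is non-zero. Conversely, if $q\ne0$ and $q\ell_h\ge0$, then $g_{q,0}=\ell_h$ has mean zero. By (4), $\inf_cV_q(c)=h^TIh$. ∎

For example, a real scalar observation allows efficiency arbitrarily close to one whenever $\ell_h$ changes sign at most twice. No symmetry or tail condition is needed. On the other hand, if the sign of some $\ell_h$ is not that of a quadratic, then no sequence of MT-functions approaches the Cramér–Rao bound. In particular, the efficiency equation of [6] then has no solution.

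### 3.3. Limits on the selection of the MT-function

The selection rule in [3] minimizes an estimate of the spectral norm $\|R_u\|_S$. For $m=1$, Theorem 1 and Corollary 1 give
$$
\inf_u\|R_u\|_S=1/\Lambda(1)\le2/I,
$$
which is at most twice the Cramér–Rao bound. The next theorem shows that the factor two is sharp. It also shows that all $m$ directions may have to share the guaranteed half.

**Theorem 2 (Sharpness).** *For every $p$, every $m\le D$ and every $\varepsilon>0$, there is a model satisfying (A-1)–(A-3), with Gaussian $P$ and a bounded analytic score, in which*
$$
\mathrm{tr}\,[I^{-1}R_u^{-1}]\le\tfrac12+\varepsilon\qquad\text{for all admissible }u .
$$
[Proved in Appendix C.]

The trace is at least $\lambda_u(h)/(h^TIh)$. Hence, for each fixed $p$, $m\le D$ and $h\neq0$,
$$
\inf_{\text{models}}\ \sup_u\ \frac{\lambda_u(h)}{h^TIh}\;=\;\inf_{\text{models}}\ \sup_u\ \mathrm{tr}\,[I^{-1}R_u^{-1}]\;=\;\frac12 .
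$$
If the model of Theorem 2 is parameterized so that $I$ is the identity, every admissible MT-function has $\|R_u\|_S\ge2m/(1+2\varepsilon)$.

A number of transforms that depends only on $m$ removes this loss.

**Corollary 2 (Two transforms per parameter).** *For every $\varepsilon>0$ there are admissible MT-functions $u_k^{+},u_k^-$, $k=1,\dots,m$, such that*
$$
\big\|u_k^+[\psi_{u_k^+}]_k+u_k^-[\psi_{u_k^-}]_k-[\ell]_k\big\|_2<\varepsilon .
$$
*If these $m$ sums replace the entries of $u\psi_u$ in (2), the non-centrality tends to $h^TIh$ as $\varepsilon\to0$, uniformly over unit vectors $h$.*

*Proof.* Take $h$ to be the $k$-th coordinate vector. The two functions in (6) add up to $[\ell]_k$, and we apply Proposition 1 to each. If one of them vanishes, we use a small multiple of any admissible MT-function for it. The resulting vector $y$ has mean zero and tends to $\ell$ in $L^2(P)$. Thus its non-centrality matrix $\mathrm E[\ell y^T]\,\mathrm E[yy^T]^{-1}\,\mathrm E[y\ell^T]$ tends to $I$. ∎

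## 4. Example

We consider the location mismatch problem of [3] with a BPSK source in Gaussian noise:
$$
X=S\,a(\theta)+W,\qquad \theta\in\mathbb R^2,\quad p\ge2 .
$$
Here $S=\pm\sigma$ with equal probabilities, and $W$ is an independent standard circular Gaussian vector. The steering vector $a(\theta)$ is smooth, has constant non-zero norm, and has an injective derivative at $\theta_0$. Write $a=a(\theta_0)$, and let $\dot a$ be its derivative in the direction $h$.

The density is proportional to $e^{-\|x\|^2}\cosh(2\sigma\,\mathrm{Re}(a(\theta)^Hx))$, with a constant that does not depend on $\theta$. Conditions (A-1)–(A-3) hold, and
$$
\ell_h(x)=2\sigma\tanh\!\big(2\sigma\,\mathrm{Re}(a^Hx)\big)\,\mathrm{Re}(\dot a^Hx). \tag{7}
$$
The constant norm gives $\mathrm{Re}(a^H\dot a)=0$. Since $m=2$, there is a direction $h\neq0$ with $a^H\dot a=0$. Call $u$ *radial* if it depends only on $\|x\|$, as do the Gaussian MT-functions used in [3].

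**Proposition 2 (BPSK source).**

1. *For every $\sigma>0$ and $h\ne0$, we have $\Lambda(h)<h^TIh$. If $X$ is instead treated as a vector in $\mathbb R^{2p}$ and a real Gaussian model is fitted, then $\Lambda(h)=h^TIh$.*
2. *If $h\neq0$ and $a^H\dot a=0$, then for the circular fit*
$$
\limsup_{\sigma\to0}\ \sup_{u\ \mathrm{radial}}\frac{\lambda_u(h)}{h^TIh}\le\frac12,
\qquad
\liminf_{\sigma\to0}\frac{\Lambda(h)}{h^TIh}\ge\frac34+\frac2{\pi^2}>0.95 .
$$

[Proved in Appendix D.]

Thus no MT-function closes the gap to the score test under the circular fit. For a weak source, however, most of the gap in this direction is due to the radial restriction. The improved weights use the phase of the constellation, as the omniscient test does.

## 5. Conclusion

We obtained the local power envelope of the MT-GQST for any number of parameters. Against a given alternative, a measure transform can always approach at least half of the Fisher information, and no larger fraction can be guaranteed.

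The envelope is a local oracle benchmark: the weights that approach it are built from the true score and depend on the direction of the alternative. For $m\ge2$, we have not determined the fraction that one transform can guarantee in all directions simultaneously. Theorem 2 shows that it is at most $1/(2m)$.

## Appendices

### A. Proof of Proposition 1

Put $s=\ell_h-c$ and
$$
\Omega=\{x\in\mathcal O:q_0s>0\},\qquad\Omega_\pm=\{x\in\Omega:\pm s>0\}.
$$
These sets are open, and we may take $g=s\mathbb 1_\Omega$. The assumptions on $g$ give
$$
\beta\triangleq\mathrm E[|s|\mathbb 1_{\Omega_+}]=\mathrm E[|s|\mathbb 1_{\Omega_-}]>0 .
$$
Fix $\eta\in(0,\beta/6]$ so small that
$$
\eta'\triangleq3\eta+6\eta\|g\|_2/\beta<\min(\varepsilon,\|g\|_2).
$$

**Step 1: A convex set of quadratics.** Choose a compact $B\subset\Omega$ that contains a ball in $\Omega_+$ and a ball in $\Omega_-$, and satisfies $\|g\mathbb 1_{\Omega\setminus B}\|_2\le\eta$. Choose a continuous $\zeta:\mathcal X\to[0,1]$ that equals one on an open neighborhood $U$ of $B$ and has compact support $B'\subset\Omega$. Define
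$$
\mathcal K=\{q\in\mathcal Q:qs\ge0\text{ on }B\},\qquad
\mathcal C=\{q\in\mathcal K:\mathrm E[qs\mathbb 1_B]=1\}.
$$
The convex cone $\mathcal K$ contains $q_0$. On $\mathcal K$, the functional defining $\mathcal C$ equals $\mathrm E[|qs|\mathbb 1_B]$, which is a norm on $\mathcal Q$. Thus $\mathcal C$ is non-empty, compact and convex, and it generates $\mathcal K$. Because of the two balls, every $q\in\mathcal C$ takes both signs.

Let $\mathcal C_0$ be the compact set of those $q\in\mathcal C$ that have a zero in $B$.

**Step 2: A weight for each quadratic.** For $q\in\mathcal C$ and $\delta\in(0,1]$, put
$$
v_q=\frac{\zeta\,|s|}{|q|+\delta}.
$$
Then $|v_qq|\le|g|$ everywhere, and $v_qq=g|q|/(|q|+\delta)$ on $B$. Therefore
$$
\|v_qq-g\|_2\le2\eta+\Big\|\frac{g\,\delta}{|q|+\delta}\Big\|_2 .
$$
The last term is continuous in $q$ and decreases to zero as $\delta\downarrow0$. By Dini's theorem, it is at most $\eta$ on all of $\mathcal C$ when $\delta$ is small. We consider only such $\delta$.

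The numbers $\beta_\pm(q)\triangleq\pm\mathrm E[v_qq\mathbb 1_{\Omega_\pm}]$ are then within $3\eta$ of $\beta$. So the ratios $\beta/\beta_\pm(q)$ lie in $[2/3,2]$ and are within $6\eta/\beta$ of one. Define
$$
u_q=\Big(\frac{\beta}{\beta_+(q)}\mathbb 1_{\Omega_+}+\frac{\beta}{\beta_-(q)}\mathbb 1_{\Omega_-}\Big)v_q .
$$
This is a continuous MT-function supported in $B'$. It depends continuously on $q$ in the uniform norm, and it satisfies
$$
\mathrm E[u_qq]=0,\qquad|u_qq|\le2|g|,\qquad\|u_qq-g\|_2\le\eta' . \tag{8}
$$
Since $s=g$ on $B'$ and $\eta'<\|g\|_2$, it follows that
$$
0<\mathrm E[u_qsq]\le2\|g\|_2^2 . \tag{9}
$$

Write $\Phi_q=\Phi^{(u_q)}$, and define a linear functional on $\mathcal Q$ by
$$
\omega_q(r)=\mathrm E[u_qsr]-t_q\,\mathrm{cov}[q,r;\Phi_q],\qquad
t_q=\frac{\mathrm E[u_qsq]}{\mathrm{var}[q;\Phi_q]}>0 .
$$
It depends continuously on $q\in\mathcal C$, and $\omega_q(q)=0$. We will find $q$ with $\omega_q=0$.

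**Step 3: The boundary estimate.** We claim that, for sufficiently small $\delta$,
$$
\omega_q(q_0)>0\qquad\text{for all }q\in\mathcal C_0 . \tag{10}
$$
Let $\nabla$ denote the gradient in the real coordinates of $x$, and put
$$
M=\mathrm E[u_q],\qquad L=\mathrm E[u_q\|\nabla q\|^2].
$$
The positive constants $k_1,\dots,k_5$ below depend on neither $q\in\mathcal C$ nor $\delta$.

Since $sq_0$ is continuous and positive on $B'$, we have $\mathrm E[u_qsq_0]\ge k_1M$. The mean $\mu$ and covariance $\Sigma$ of $\Phi_q$ are those of a probability measure on $B'$, so $\mathrm{var}[q_0;\Phi_q]\le k_2$. Moreover, $u_q\ge k_3$ on $B$. Therefore
$$
M\Sigma=\mathrm E[u_q(X-\mu)(X-\mu)^H]\succeq k_3P(B)\,\mathrm{cov}[X\mid X\in B],
$$
and the smallest eigenvalue of $\Sigma$ is at least $k_4/M$.

For a real Gaussian vector with covariance $\Sigma_{\mathbb R}$, the variance of a polynomial $q$ of degree at most two is at least half the expectation of $\nabla q^T\Sigma_{\mathbb R}\nabla q$. Indeed, write $q=z^TAz+b^Tz+\text{const}$ in whitened coordinates, with $A$ symmetric. The variance is $2\,\mathrm{tr}A^2+\|b\|^2$, and that expectation is $4\,\mathrm{tr}A^2+\|b\|^2$.

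For $\Phi_q$, the smallest eigenvalue of $\Sigma_{\mathbb R}$ is at least half that of $\Sigma$. Also, in the notation of Section 2.1, $\|\nabla q\|^2=4\|Ax+b\|^2$ belongs to $\mathcal Q$. Its expectation under $\Phi_q$ therefore equals its expectation under $Q^{(u_q)}$, which is $L/M$. We conclude that
$$
\mathrm{var}[q;\Phi_q]\ge\frac{k_4L}{4M^2}.
$$
By (9) and the Cauchy–Schwarz inequality,
$$
\omega_q(q_0)\ge k_1M-2\|g\|_2^2\Big(\frac{\mathrm{var}[q_0;\Phi_q]}{\mathrm{var}[q;\Phi_q]}\Big)^{1/2}\ge M\Big(k_1-\frac{k_5}{\sqrt L}\Big).
$$

It remains to show that $L\to\infty$ uniformly on $\mathcal C_0$ as $\delta\downarrow0$. We have
$$
L\ge\tfrac23L_\delta(q),\qquad L_\delta(q)\triangleq\mathrm E\Big[\frac{\zeta|s|\,\|\nabla q\|^2}{|q|+\delta}\Big].
$$
The function $L_\delta$ is continuous in $q$ and increases as $\delta\downarrow0$. By compactness, it suffices to prove divergence for each fixed $q\in\mathcal C_0$.

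Let $x_0\in B$ be a zero of $q$. If $\nabla q(x_0)=0$, then $q(x_0+z)=z^TAz$ in real coordinates, and $A$ is indefinite because $q$ takes both signs. Combining eigenvectors with eigenvalues of opposite signs gives arbitrarily small $z$ with $z^TAz=0$ and $Az\neq0$. So in every case $q$ has a zero in $U$ at which $\nabla q\ne0$.

Near that zero, $q$ can be used as a local coordinate, and $\zeta|s|f\|\nabla q\|^2$ is bounded away from zero. Hence $L_\delta(q)$ grows at least as fast as a positive multiple of $\log(1/\delta)$. This proves (10). Fix $\delta$ accordingly.

**Step 4: The fixed point.** We use the standard existence argument for variational inequalities [10]. Choose an inner product on $\mathcal Q$, identify $\omega_q$ with a vector, and let $\Pi$ be the projection onto $\mathcal C$. By Brouwer's theorem, the map $q\mapsto\Pi(q+\omega_q)$ has a fixed point $q\in\mathcal C$. It satisfies $\omega_q(r-q)\le0$ for all $r\in\mathcal C$. Since $\omega_q(q)=0$, we get $\omega_q\le0$ on $\mathcal K$.

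In particular $\omega_q(q_0)\le0$, so $q\notin\mathcal C_0$ by (10). Thus $qs>0$ on the compact set $B$. For any $r\in\mathcal Q$, both $q+\tau r$ and $q-\tau r$ then belong to $\mathcal K$ when $\tau$ is small. It follows that $\omega_q=0$.

**Step 5: Identification of the Gaussian score.** Taking $r=1$ gives $\mathrm E[u_qs]=0$. The equation $\omega_q=0$ now reads
$$
\mathrm{cov}[\ell_h,r;Q^{(u_q)}]=\frac{t_q}{M}\,\mathrm{cov}[q,r;\Phi_q]\qquad\forall r\in\mathcal Q .
$$
By (8), $\mathrm E[q;\Phi_q]=0$. Hence (1) gives $h^T\psi_{u_q}=(t_q/M)\,q$. The MT-function $u=(M/t_q)u_q$ therefore satisfies $u\,h^T\psi_u=u_qq$, which is within $\eta'<\varepsilon$ of $g$.

Finally, let $w$ be as in Lemma 2. For small $\tau>0$ the function $u+\tau w$ is admissible, and (1) shows that $\psi_{u+\tau w}\to\psi_u$ as $\tau\to0$. Replacing $u$ by $u+\tau w$ completes the proof. ∎

### B. Proof of Theorem 1

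The value $V_q(c)$ is unchanged when $q$ is multiplied by a positive constant. By dominated convergence, it is continuous in $q\ne0$. Thus $\inf_cV_q(c)$ is upper semicontinuous on the unit sphere of $\mathcal Q$, and the maximum in (5) is attained.

*Upper bound.* Let $u$ be admissible, and let $g$ be the projection of $\ell_h$ onto the span of the entries of $u\psi_u$. Then $g=uq$ for some $q\in\mathcal Q$, $\mathrm E[g]=0$, and $\lambda_u(h)=\|g\|_2^2=\mathrm E[g\ell_h]$. Because $u\ge0$, the product $g(\ell_h-c)$ is non-positive outside $\{q(\ell_h-c)>0\}$. So for every $c$,
$$
\|g\|_2^2=\mathrm E[g(\ell_h-c)]\le\mathrm E[g\,g_{q,c}]\le\|g\|_2\,V_q(c)^{1/2}.
$$
Hence $\lambda_u(h)\le\inf_cV_q(c)\le\Lambda(h)$. In particular, $\Lambda(h)>0$, since an admissible $u$ exists.

*Lower bound.* Let $q_0$ attain the maximum. It takes both signs with positive probability, since otherwise (3) would give $\inf_cV_{q_0}(c)=0$. By (3), $V_{q_0}(c)\to\infty$ as $|c|\to\infty$, so there is a minimizer $c$. By (4), $g=g_{q_0,c}$ has mean zero, and therefore
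$$
\mathrm E[g\ell_h]=\|g\|_2^2=\Lambda(h).
$$
Proposition 1 gives admissible, continuous, compactly supported $u_n$ with $g_n\triangleq u_nh^T\psi_{u_n}\to g$ in $L^2(P)$. Consequently,
$$
\lambda_{u_n}(h)\ge\frac{(\mathrm E[g_n\ell_h])^2}{\|g_n\|_2^2}\longrightarrow\Lambda(h).\qquad∎
$$

### C. Proof of Theorem 2

Let $P$ be standard Gaussian, $\xi=\mathrm{Re}\,x_1$, and $v(t)=\sqrt2\,(\sin t,\dots,\sin mt)^T$. For an integer $n\ge1$, consider the densities
$$
f_\theta=f\cdot\big(1+\theta^Tv(n\xi)\big),\qquad\|\theta\|<(2m)^{-1/2},\quad\theta_0=0 .
$$
They integrate to one because $v$ is odd. The score is $\ell=v(n\xi)$. By the Riemann–Lebesgue lemma, $I$ tends to the identity as $n\to\infty$. It therefore suffices to bound $\mathrm{tr}\,R_u^{-1}$.

For admissible $u$, write $g\triangleq F_uG_u^{-1}u\psi_u=uq$, where $q\in\mathcal Q^m$ is non-zero. Then $\mathrm E[g\ell^T]=\mathrm E[gg^T]=R_u^{-1}$. The unit vector $e_q(x)\triangleq q(x)/\|q(x)\|$ is defined almost everywhere, and $g=\|g\|e_q$. Maximizing pointwise over $\|g\|\ge0$ gives
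$$
\mathrm{tr}\,R_u^{-1}=\mathrm E[2\ell^Tg-\|g\|^2]\le\mathrm E\big[(e_q^Tv(n\xi))_+^2\big]\triangleq J_n(q).
$$
We show that $J_n\to1/2$ uniformly on the unit sphere of $\mathcal Q^m$, to which $q$ may be rescaled.

For a fixed unit vector $e$, the function $t\mapsto(e^Tv(t))_+^2$ has average $1/2$ over a period, because $v$ is odd and its entries are orthonormal. Fejér's lemma [11, Chapter II] states that $\int\varphi(t)\gamma(nt)\,dt\to\bar\gamma\int\varphi$ for integrable $\varphi$ and bounded periodic $\gamma$ with average $\bar\gamma$. Hence, for each measurable set $B$,
$$
\mathrm E\big[\mathbb 1_B\,(e^Tv(n\xi))_+^2\big]\to P(B)/2 .
$$
Since $\|v\|^2\le2m$, the map $e\mapsto(e^Tv(t))_+^2$ is $4m$-Lipschitz on unit vectors. Approximating $e_q$ uniformly by unit vector fields with finitely many values gives $J_n(q)\to1/2$ for each $q$.

The same Lipschitz bound gives $|J_n(q)-J_n(q')|\le4m\,\mathrm E\|e_q-e_{q'}\|$. The right side tends to zero as $q'\to q$, by dominated convergence. The functions $J_n$ are thus equicontinuous on a compact set, and the convergence is uniform. Taking $n$ large proves the theorem. ∎

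### D. Proof of Proposition 2

*Part 1.* By (7), $\ell_h$ has the sign of $\rho(x)=\mathrm{Re}(a^Hx)\,\mathrm{Re}(\dot a^Hx)$. This is a quadratic on $\mathbb R^{2p}$, so Corollary 1 settles the real case.

In the complex case, suppose that $q\in\mathcal Q$ is non-zero and $q\rho\ge0$ almost surely, hence everywhere. The two real linear factors of $\rho$ are linearly independent, because $\mathrm{Re}(a^H\dot a)=0$. Since $\rho$ changes sign across their zero hyperplanes, $q$ vanishes on both. Thus $q$ is a constant multiple of $\rho$.

An element of $\mathcal Q$ that is homogeneous of degree two is invariant under $x\mapsto jx$, where $j^2=-1$. But $\rho(x)-\rho(jx)=\mathrm{Re}(a^Hx\;\dot a^Hx)$ is not identically zero. This contradiction and Corollary 1 give the strict inequality.

*Part 2.* Write
$$
\sqrt2\,a^Hx/\|a\|=Y_1+jY_2,\qquad\sqrt2\,\dot a^Hx/\|\dot a\|=Z_1+jZ_2,\qquad U_i=Y_iZ_i .
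$$
As $\sigma\to0$, the function $\ell_h/\sigma^2$ converges pointwise to a positive multiple of $U_1$, and it is dominated by a multiple of $\|x\|^2$. The density $f$ converges to that of the standard circular Gaussian law $P_*$, and it is dominated by a multiple of $e^{-\|x\|^2/2}$. Under $P_*$, the variables $Y_1,Y_2,Z_1,Z_2$ are independent standard normals. The limits below follow by dominated convergence.

For radial $u$, the transformed mean is zero for every $\theta$, so $u\psi_u$ is invariant under $x\mapsto jx$. Since $f$ and $\ell_h$ are even, the projection of $\ell_h$ onto all such invariant functions is
$$
\frac{f(x)\ell_h(x)+f(jx)\ell_h(jx)}{f(x)+f(jx)} .
$$
Its squared norm bounds $\lambda_u(h)$ for all radial $u$. The map $x\mapsto jx$ exchanges $U_1$ and $U_2$. So this squared norm, divided by $h^TIh$, tends to $\mathrm E[(U_1+U_2)^2/4;P_*]=1/2$.

For the envelope, take $q=U_1+U_2$. It is a multiple of $\mathrm{Re}(x^Ha\,\dot a^Hx)$ and thus belongs to $\mathcal Q$. Reversing the sign of $\dot a^Hx$ preserves $P$ and reverses both $q$ and $\ell_h$. Hence $\mathrm E[g_{q,0}]=0$, and (4) gives $\Lambda(h)\ge V_q(0)$. With all expectations now under $P_*$,
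$$
\frac{V_q(0)}{h^TIh}\to\mathrm E\big[U_1^2\mathbb 1\{U_1(U_1+U_2)>0\}\big]
=\frac12+\frac14\,\mathrm E\max(U_1^2,U_2^2)
=\frac34+\frac18\,\mathrm E|U_1^2-U_2^2| .
$$
In polar coordinates $Y_1+jY_2=r_1e^{j\phi_1}$ and $Z_1+jZ_2=r_2e^{j\phi_2}$,
$$
U_1^2-U_2^2=r_1^2r_2^2\cos(\phi_1-\phi_2)\cos(\phi_1+\phi_2).
$$
The two angles $\phi_1\pm\phi_2$ are uniform modulo $2\pi$, and they are independent of each other and of the radii. Since $\mathrm E[r_i^2]=2$, we get $\mathrm E|U_1^2-U_2^2|=4(2/\pi)^2$. The limit is therefore $3/4+2/\pi^2$. ∎

### E. Auxiliary lemmas

The first lemma is standard. We include its proof for completeness.

**Lemma 1.** *If $\mathrm E[T^2;P_\theta]$ is bounded near $\theta_0$, then $\theta\mapsto\mathrm E[T;P_\theta]$ is differentiable at $\theta_0$ with gradient $\mathrm E[T\ell]$.*

*Proof.* The increment of the expectation is the inner product, in $L^2(dx)$, of $T(\sqrt{f_\theta}+\sqrt f)$ and $\sqrt{f_\theta}-\sqrt f$. The first function is bounded in norm and converges to $2T\sqrt f$ in $L^2$ on each set $\{|T|\le k\}$, so it converges weakly. By (A-1), the second equals $\frac12(\theta-\theta_0)^T\ell\sqrt f+o(\|\theta-\theta_0\|)$ in $L^2(dx)$. ∎

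**Lemma 2.** *There is an admissible, continuous, compactly supported MT-function $w$. For any MT-function $u$, the sum $u+\tau w$ is admissible for all sufficiently small $\tau>0$.*

*Proof.* By (A-3), choose $r\in\mathcal Q^m$ whose entries, together with $1$, are linearly independent. By (A-1), the entries of $\ell$, together with $1$, are linearly independent on $\mathcal O$. So there are $x_0,\dots,x_m\in\mathcal O$ for which the vectors $\ell(x_i)$ are affinely independent. This property is open by (A-2).

Affine independence of the vectors $r(x_i)$ fails only on the zero set of a non-zero polynomial. After a small perturbation of the points, both properties hold. On these points $r$ is then an invertible affine function of $\ell$. Thus $\mathrm{cov}[\ell,r]$ is non-singular under the uniform distribution on the points.

Let $w$ be a sum of narrow continuous bumps at the $x_i$, all with the same $P$-integral. By continuity, $\mathrm{cov}[\ell,r;Q^{(w)}]$ is non-singular. By (1), non-singularity of this matrix implies admissibility.

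Finally, the determinant of
$$
(\mathrm E[u+\tau w])^2\,\mathrm{cov}[\ell,r;Q^{(u+\tau w)}]
$$
is a polynomial in $\tau$ whose coefficient of $\tau^{2m}$ is non-zero. It therefore has finitely many roots. ∎
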